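# The Exact Price of Sample Splitting in Value Function Comparison of Individualized Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment regime is often estimated on a training set and then compared with the observed treatment assignment on a test set. We determine how much this design can lose against an arbitrary test of no treatment effect. Given any valid p-value based on $n$ patients, we construct a learner that uses $(1+\varepsilon)n$ patients and whose holdout comparison on $n$ further patients attains essentially the same log p-value. The guarantee holds in finite samples and for every distribution. At small significance levels, sample splitting therefore costs at most a factor 2 in sample size. We show that 2 is optimal, and that the optimal factor falls to $e/(e-1)$ if the analyst may see blinded test records and choose the split adaptively. At a fixed level the loss is a constant factor, so holdout tests attain the minimax rate for every class of alternatives.

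## 1 Introduction

An individualized treatment regime (ITR) assigns treatment according to a patient's covariates. It is judged by its value, the mean outcome if the population followed it [1]. The usual way to show that an estimated ITR improves on current practice is to split the sample. The regime is estimated on a training set and frozen, and a value difference is then tested on a test set [2, 3]. The result is easy to report, because it names one regime and one comparison.

The power of this design is poorly understood. Lu *et al.* [3] developed such a t-test for data with missing covariates. They found no significant difference between regimes in the China Health and Nutrition Survey, and asked whether the method or a truly small difference was responsible. We study a general form of their question. Suppose that some other test would have detected that treatment matters. Could a holdout comparison of value functions have detected it too?

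A holdout test gives up two things. It evaluates only part of the sample, and its statistic is a sum over patients. The other test may rest on pairs of similar patients, a search over models, or an imputation model fitted to all the data. It is not evident that any bounded increase in sample size makes up for this.

Earlier work addresses particular problems. Cox [4] computed the efficiency of splitting for a normal means problem. Fithian *et al.* [5] showed that splitting is typically inadmissible. Kim and Ramdas [6] found a loss of $\sqrt2$ in signal-to-noise ratio relative to certain degenerate U-statistics. Tests based on a trained classifier are rate-optimal for Gaussian mean shifts [7], and for discrete distributions, smooth densities and Gaussian sequence models [8]. These proofs depend on the model at hand. Spiess *et al.* [9] choose a subgroup to maximize holdout power, which is a comparison among holdout tests.

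Two general reductions are also known. A hybrid argument turns an $n$-sample test against pure noise into a predictor with correlation of order $1/n$ [10]. Without control of its variance, confirming that correlation takes order $n^2$ test patients. A test can also be rewritten as a sequence of bets [11], but the bet changes with each patient, so no single regime is tested. To our knowledge, no constant-factor bound was known for arbitrary tests.

In this paper we prove such a bound and find the best constants. We show that: 1) every test on $n$ patients is matched, at small levels, by a holdout test on $(2+o(1))n$ patients; 2) blinded access to the test set together with an adaptive split reduces the factor to $e/(e-1)\approx1.58$; and 3) neither constant can be improved, and neither modification helps alone. We assume no smoothness, sparsity or bound on dimension.

The proofs use several existing ideas. These are the calibration of p-values to e-values [12], Shapley's average over orderings [13], and the pairing of forward and reverse martingales by Aden-Ali *et al.* [14]. Betting on blinded treatment labels follows Duan *et al.* [15].

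Section 2 presents the methods and main results. Section 3 describes the trials that attain the constants. Section 4 gives applications, and Section 5 discusses limitations. Proofs are in Appendix A.

## 2 Methods

We first define the hypothesis and the class of holdout tests. Proposition 1 treats a fixed split, Proposition 2 treats an adaptive split, and Proposition 3 gives the exact price of each.

### 2.1 Propensity Score and Value Function

A patient's record is $Z=(X,A,Y)$, with covariates $X$, treatment $A\in\{0,1\}$ and outcome $Y$. The covariates and outcome take values in arbitrary measurable spaces. We call $B=(X,Y)$ the *blinded record*.

**Assumption 1.** The records are independent with a common law $P$, and treatment is unconfounded given $X$. The propensity score $\pi(x)=P(A=1\mid X=x)$ is known and lies in $[\kappa,1-\kappa]$ for some $0<\kappa\le1/2$.

A regime $d$ treats a patient with probability $d(x)\in[0,1]$. For a numerical outcome, with larger values preferred, its value is
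$$V(d)=E\big[d(X)E(Y\mid X,A=1)+\{1-d(X)\}E(Y\mid X,A=0)\big].$$
The observed assignment has value $V(\pi)=E(Y)$. We test
$$H_0:\ A\perp Y\mid X .$$
For a binary outcome, as in [3], $H_0$ holds exactly when all regimes have the same value. Equivalently, no regime improves on the observed assignment.

**Assumption 2.** We are given a *competitor* $p=p(Z_1,\dots,Z_n)\in(0,1]$. Under every law satisfying Assumption 1 and $H_0$, it obeys $P(p\le u)\le u$ for all $u\in[0,1]$.

Randomized competitors are included, since random seeds can be appended to $X$.

### 2.2 Comparison Between Value Functions

Of $M$ patients, the first $N$ form the training set and the other $m=M-N$ form the test set. A *holdout test* gives each test patient a weight $f_i$ and computes
$$U_i=\{A_i-\pi(X_i)\}f_i,\qquad t=\frac{\sum_iU_i}{\{\sum_i(U_i-\bar U)^2\}^{1/2}} .$$
Its p-value is
$$\hat p=P^*\Big(\sum_i\{A_i^*-\pi(X_i)\}f_i\ge\sum_iU_i\Big),\tag{1}$$
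where $P^*$ redraws the test treatments independently from $\pi$. When $\pi=1/2$, this is the exact randomization p-value of $t$.

Every inverse probability weighted estimate of $V(d_1)-V(d_2)$, with or without augmentation, has the form $\bar U$. Conversely, suppose that $Y$ is binary and $f_i=f(X_i,Y_i)$ with $|f|\le b$. Then $\bar U/(2b)$ is an unbiased estimate of $V(d)-V(\pi)$ for the regime
$$d(x)=\pi(x)+\pi(x)\{1-\pi(x)\}\,\frac{f(x,1)-f(x,0)}{2b}.\tag{2}$$

We distinguish holdout tests in two ways.

- The test set is *sealed* if $f_i=f(B_i)$ for a function $f$ computed from the training records alone. It is *blinded* if the analyst may also use $B_1,\dots,B_M$ throughout.
- The split is *fixed* if $N$ is set in advance. It is *adaptive* if patients are opened in order of enrollment and $N$ is a stopping time for the analyst's information.

In all four cases $\hat p$ is valid. Under $H_0$, the unopened treatments are independent draws from $\pi$ given all blinded records and all opened treatments.

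### 2.3 A Fixed Split

Fix $0<\varepsilon<1$. Call a positive function $h$ a *bet* if
$$\pi(x)h(x,1,y)+\{1-\pi(x)\}h(x,0,y)=1\quad\text{for all }x,y .$$
A bet is at most $1/\kappa$. Averages of bets are bets, and so is $Th=\varepsilon+(1-\varepsilon)h$.

A bet defines weights $f(x,y)=\log h(x,1,y)-\log h(x,0,y)$. With these weights, $\sum_iU_i$ and $\sum_i\log h(Z_i)$ differ by a function of the blinded records. Markov's inequality under $P^*$ therefore gives
$$\log(1/\hat p)\ge\sum_{i\in\text{test}}\log h(Z_i).\tag{3}$$

The learner builds one bet from the competitor in four steps.

1. Put $F=\varepsilon p^{\varepsilon-1}$. Its mean is at most 1 under $H_0$.
2. For $k\ge n$, let $F_k(z_1,\dots,z_k)$ be the average of $F$ over all ordered $n$-tuples of distinct patients. For $S\subseteq\{1,\dots,k\}$, let $F_k^S$ be the mean of $F_k$ when the treatments outside $S$ are redrawn from $\pi$.
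3. Order the $k$ patients uniformly at random, and let $S_i$ be the set that precedes $i$. Averaging over the ordering, put
$$h_k(z_i;z_{-i})=E\big[F_k^{S_i\cup\{i\}}/F_k^{S_i}\big].$$
This is a bet in $z_i$. It is symmetric in the other records $z_{-i}$ and is the same function for every $i$.
4. Given $N>n$ training patients, put
$$\bar h=\frac1{N-n}\sum_{k=n+1}^NTh_k(\,\cdot\,;Z_1,\dots,Z_{k-1}),\qquad \hat h=T\bar h .$$

The sealed test uses the weights of $\hat h$, which are bounded by $b=\log\{1/(\kappa\varepsilon)\}$. Write $\eta=\varepsilon/\{4\log(1/\kappa)\}$.

**Proposition 1.** *Let $p$ be computed on the first $n$ training patients. For $0<\delta<1$, put*
$$\Lambda_0=(1-\varepsilon)^3\,\frac mN\log\frac1p-\frac mN\log\frac1{\varepsilon\delta}-\Big(1+\frac{2m}{N-n}\Big)\frac{\log(1/\delta)}{\eta}.$$
*Under Assumptions 1 and 2, for every $P$, with probability at least $1-4\delta$,*
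$$\log(1/\hat p)\ge\Lambda_0 .$$
*On the same event, $\Lambda_0>0$ implies $t\ge(\kappa\varepsilon\Lambda_0)^{1/2}$. For binary $Y$ it also implies that the learned regime (2) satisfies $V(\hat d)>V(\pi)$.*

With $N\approx(1+\varepsilon)n$, $m=n$, and fixed $\kappa$ and $\delta$, the bound reads
$$\log(1/\hat p)\ge\{1-O(\varepsilon)\}\log(1/p)-O(\varepsilon^{-2}).$$
It concerns the realized p-value. However the competitor obtained its evidence, nearly all of that evidence is reproduced by one prespecified comparison in a new sample of the same size.

### 2.4 An Adaptive Split

Now let the test set be blinded, with $M>n$ patients in all, and fix a level $\alpha$.

For $0\le s\le n$, let $G_s$ be the mean of $F$ over the following random sample. It consists of the first $s$ patients as observed, followed by $n-s$ patients drawn without replacement from the rest, with their treatments redrawn.

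For a patient $i$ not opened before step $s$, let $G_s(i,a)$ be the value that $G_s$ would take if $i$ came next and had treatment $a$. Put
$$\bar G_s(i)=\pi(X_i)G_s(i,1)+\{1-\pi(X_i)\}G_s(i,0),\qquad q_s(i,a)=G_s(i,a)/\bar G_s(i).$$
Then $q_s(i,\cdot)$ is a bet on patient $i$ that uses no unopened treatment.

Let $\varepsilon\le1/3$ and suppose that $r=\lfloor\varepsilon(M-n)\rfloor\ge1$. Cut the steps $1,\dots,n$ into $K=\lceil n/r\rceil$ consecutive windows of lengths $r_l\le r$. Let $m_l$ be the number of patients left after window $l$. Let $L_l$ be the sum of the realized log bets on the patients opened in that window, and put $a_K=\eta^{-1}\log(K/\delta)$.

Stop after the first window for which
$$\frac{m_l}{r_l}\{(1-\varepsilon)L_l-2a_K\}\ge\log\frac1\alpha,\tag{4}$$
or after the last window if there is none. Test the remaining patients with the weights of the bet obtained by averaging $Tq_s$ over the final window.

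**Proposition 2.** *Let $p$ be computed on the first $n$ patients. Under Assumptions 1 and 2, for every $P$, the following holds with probability at least $1-3\delta$. If*
$$(1-\varepsilon)^2\log\frac1p\ \ge\ (1+\varepsilon)\log\Big(\frac M{M-n}\Big)\log\frac1\alpha+2Ka_K+\log\frac1{\varepsilon\delta},\tag{5}$$
*then $\hat p\le\alpha$.*

The coefficient $\log\{M/(M-n)\}$ equals 1 when $M/n=e/(e-1)$.

### 2.5 The Price of Sample Splitting

Consider any sequence of problems with a common $\kappa$, any competitors $p_n$ on $n$ patients, and any levels $\alpha_n\to0$. Call $\rho$ *sufficient* for a class of holdout tests if the class always contains tests on at most $\rho n$ patients with
$$\liminf_{n\to\infty}\ \inf_P\ \{P(\hat p\le\alpha_n)-P(p_n\le\alpha_n)\}\ge0 .$$
Thus the holdout test must match the competitor's power at all distributions simultaneously. The *price* of the class is the infimum of the sufficient $\rho$.

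**Proposition 3.** *The prices are as follows.*

| | Fixed split | Adaptive split |
|---|:---:|:---:|
| Sealed test set | $2$ | $2$ |
| Blinded test set | $2$ | $e/(e-1)$ |

*If the training fraction is prescribed to be $\phi\in(0,1)$, the price is $1/\min(\phi,1-\phi)$. All the lower bounds hold with binary outcomes and $\pi=1/2$, along every sequence $\alpha_n\to0$ with $\log(1/\alpha_n)=o(n)$.*

An even split is therefore the best fixed split in the worst case. The 70/30 split used in [3] has price $10/3$.

## 3 Least Favorable Trials

Take $\pi=1/2$ and a binary outcome, and put $\xi=(2A-1)(2Y-1)$. Under $H_0$ the $\xi_i$ are independent fair signs given the covariates. We specify a trial by giving the law of $(X,\xi)$ and drawing $A$ independently, which determines $Y$.

Let $\ell=\log_2(1/\alpha_n)$. A patient belongs to stratum $j\in\{1,\dots,J\}$ with probability $c_j\ell/n$, and otherwise to stratum 0. The covariates record the stratum. In stratum $j\ge1$ they also include a uniform vector $v\in\mathbb F_2^{D_j}$, where $D_j=\lfloor c_jx_j\ell\rfloor$ and $0\le x_j<1$.

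In an *active* stratum, $\xi=(-1)^{\langle\sigma_j,v\rangle}$ for an unknown $\sigma_j\in\mathbb F_2^{D_j}$. Elsewhere $\xi$ is a fair sign. About $x_jn$ patients must therefore be enrolled before one can tell who benefits in stratum $j$.

Let $n_j$ be the number of the first $n$ patients who are in stratum $j$. Put $p^{(j)}=\min(1,2^{D_j-n_j})$ if their signs fit some $\sigma_j$, and $p^{(j)}=1$ otherwise. The competitor is
$$p=\min\Big(1,\ 2^J\prod_jp^{(j)}\Big).\tag{6}$$

We use three scenarios.

**(a) Blinded test set, adaptive split.** Given $1<\rho<e/(e-1)$, choose $\beta<1$ with $\beta\log\{\rho/(\rho-1)\}>1$. Take $J$ large, $x_j=(j-1)/J$ and $c_1+\dots+c_j=\beta/(\rho-x_j)$. Strata $1,\dots,J$ are all active.

**(b) Blinded test set, fixed split.** Given $0<\theta<1/4$, take $J=2$, $(x_1,c_1)=(0,1+\theta)$ and $(x_2,c_2)=(1-\theta,2/\theta)$. Exactly one of the two strata is active.

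**(c) Sealed test set, adaptive split.** Given $0<\theta<1/4$, take $c_1=1+\theta$ and $c_2=1/\theta$. Here both strata have dimension $D=\lfloor(1-\theta)\ell/\theta\rfloor$. Stratum 1 is active, with parameter $\sigma$. Stratum 2 is inactive, but its covariates also include the bit $\langle\sigma,v\rangle$. In place of (6), the competitor solves for $\sigma$ from these bits. It reports $2^{-n_1}$ if the solution is unique and all signs in stratum 1 agree with it, and reports 1 otherwise.

The constants have a simple picture. In (a), plot the evidence available per patient against the number of patients opened. The competitor collects the area under this curve, while a holdout test collects one inscribed rectangle. The curve $1/(\rho-x)$ makes all the rectangles equal. In (b), one stratum requires $n$ test patients and the other requires $n$ training patients. In (c), the competitor learns and tests on the same patients, which a sealed test cannot do.

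## 4 Application

### 4.1 Conventional Levels and Minimax Rates

**Corollary 1.** *Let $0<\alpha,\delta\le1/2$. Suppose that a test on $n$ patients has level $\alpha_0$ and power at least $\alpha_0+\gamma$ throughout a set $\mathcal P$ of laws, where $\gamma>0$. Then a sealed holdout test with a fixed split has level $\alpha$ and power at least $1-5\delta$ throughout $\mathcal P$, using at most*
$$C\gamma^{-2}\{\log(1/\alpha)+\log(1/\kappa)\log(1/\delta)\}\,n$$
*patients, where $C$ is an absolute constant. The same power holds for the rule $t\ge z$ if $\log(1/\alpha)$ is replaced by $2z^2/\kappa$.*

The set $\mathcal P$ is arbitrary. Holdout tests therefore attain the minimax sample size, up to a constant, for every class of alternatives. They also inherit any adaptivity of the competitor.

With no covariates, $H_0$ is the two-sample problem with random sample labels, and $\hat h$ is a probabilistic classifier. In general, $H_0$ is conditional independence for a binary exposure with a known conditional law. The results thus compare holdout randomization tests [16] with every conditional randomization test [17] in that setting.

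### 4.2 Estimated Propensity Scores

Suppose that the propensity score is an unknown member of a model $\{\pi_\vartheta\}$ with values in $[\kappa,1-\kappa]$, and that the competitor is valid for every $\vartheta$. Fit $\hat\pi=\pi_{\hat\vartheta}$ on a separate sample and run the learner of Section 2.3 with $\hat\pi$. Following universal inference [18], compute on the test set
$$\Delta=\sup_\vartheta\sum_i\log\frac{\pi_\vartheta(A_i\mid X_i)}{\hat\pi(A_i\mid X_i)},\qquad \tilde p=\min\Big\{1,\ e^{\Delta}\Big/\prod_i\hat h(Z_i)\Big\}.$$

**Corollary 2.** *The p-value $\tilde p$ is valid under $H_0$. For every $P$, we have $\log(1/\tilde p)\ge\Lambda_0-\Delta$ with probability at least $1-4\delta$.*

In a regular parametric model of fixed dimension, fitted on $\varepsilon n$ patients, standard likelihood theory gives $\Delta=O_P(1)$ when $m=O(n)$. Any factor above 2 then remains enough for observational data.

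### 4.3 Missing Covariates

In a randomized trial, let $X$ be the baseline covariates as recorded, including their missing-value marks. Assumption 1 then holds whatever the missingness mechanism. The competitor may impute any number of times and pool the results in any way, provided its p-value is valid. Re-randomizing the whole analysis always ensures this. By Proposition 3, no such analysis gains more than a factor 2 at small levels over the best holdout comparison, which needs no pooling rule on the test set.

## 5 Discussion

A holdout comparison can fail because the learner was poorly matched to the data. Our results bound what can be blamed on the design itself. For the hypothesis that all regimes have the same value, the design costs a constant factor in sample size, and at small levels the factor is exactly 2 in the worst case.

There are four limitations. First, the comparator is the observed assignment. The hypothesis that no regime beats a given one-size-fits-all rule is larger than $H_0$, and our results do not cover it. Second, the learned regime is stochastic. For a non-binary outcome the weights involve a learned transformation of the outcome, so the statistic need not be a value difference. Third, the exact constants concern small levels. The additive terms in Propositions 1 and 2 are large at $\alpha=0.05$, and we have not found the best constant there. Fourth, the learner averages over exponentially many subsamples. We make no claim about its computational efficiency, or that Q-learning or D-learning attains the bound.

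## Appendix A: Proofs

Let $P^\circ$ be the law obtained from $P$ by keeping $B$ and redrawing $A$ from $\pi$. It satisfies $H_0$, so $E_{P^\circ}F\le1$. This is our only use of Assumption 2.

We write $P\varphi$ for the mean of $\varphi$ at a fresh record, given the training data. Put $g(w)=(w^\eta-1)/\eta$. Since $0<\eta<1$, the function $g$ is concave and $g(w)\ge\log w$.

**Lemma 1.** *For $0<w\le1/\kappa$,*
$$(1-\varepsilon)g(w)\le\{1-(Tw)^{-\eta}\}/\eta .\tag{A1}$$
*Let $W_i\in(0,1/\kappa]$ be a finite sequence adapted to a filtration $(\mathcal F_i)$. Put $b_i=E\{g(W_i)\mid\mathcal F_{i-1}\}$ and $a=\eta^{-1}\log(1/\delta)$. Then each of the following holds with probability at least $1-\delta$:*
$$\sum_i\log W_i\le\sum_ib_i+a,\tag{A2}$$
$$\sum_i\log TW_i\ge(1-\varepsilon)\sum_ib_i-a.\tag{A3}$$

*Proof.* The right side of (A1) minus the left side vanishes at $w=1$. Its derivative has the sign of $w^\lambda-Tw$, where
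$$\lambda=\frac{1-\eta}{1+\eta}\ge1-2\eta\ge1-\varepsilon .$$
For $w\le1$ we have $Tw\ge w^{1-\varepsilon}\ge w^\lambda$, so the derivative is nonpositive.

On $[1,1/\kappa]$ the function $w^\lambda-Tw$ is concave and vanishes at 1. At the other endpoint,
$$\kappa\{\kappa^{-\lambda}-T(1/\kappa)\}\ge\kappa^{2\eta}-1+\varepsilon/2\ge-2\eta\log(1/\kappa)+\varepsilon/2=0 .$$
So the derivative is nonnegative on this interval, and (A1) follows.

Next, $E(W_i^\eta\mid\mathcal F_{i-1})=1+\eta b_i\le e^{\eta b_i}$. By (A1), $E\{(TW_i)^{-\eta}\mid\mathcal F_{i-1}\}\le e^{-(1-\varepsilon)\eta b_i}$. Hence
$$\prod_iW_i^\eta e^{-\eta b_i}\qquad\text{and}\qquad\prod_i(TW_i)^{-\eta}e^{(1-\varepsilon)\eta b_i}$$
have mean at most 1. Markov's inequality gives (A2) and (A3). ∎

**Proof of Proposition 1**

*Step 1: a leave-one-out inequality.* For each ordering of $k$ patients, the product over $i$ of $F_k^{S_i\cup\{i\}}/F_k^{S_i}$ telescopes to $F_k/F_k^\emptyset$. Take logarithms, average over orderings and apply Jensen's inequality. For every data set,
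$$\sum_{i=1}^k\log h_k(z_i;z_{-i})\ge\log(F_k/F_k^\emptyset).\tag{A4}$$

*Step 2: symmetrization keeps the evidence.* From now on, evaluate $F_k$ at $Z_1,\dots,Z_k$ and $F$ at $Z_1,\dots,Z_n$. Sums over $k$ run from $n+1$ to $N$. Let $\mathcal G_k$ be generated by the symmetric functions of $Z_1,\dots,Z_k$ and by $Z_{k+1},\dots,Z_N$.

Exchangeability gives $E(F\mid\mathcal G_k)=F_k$, and $F_k^\emptyset$ is $\mathcal G_k$-measurable. Therefore
$$E(FF_k^\emptyset/F_k)=E(F_k^\emptyset)=E_{P^\circ}F\le1 .$$
Put $H=\sum_k1/k\ge(N-n)/N$. The geometric mean of the variables $FF_k^\emptyset/F_k$ with weights $1/(kH)$ is at most their weighted arithmetic mean. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_kk^{-1}\log(F_k/F_k^\emptyset)\ge H\log(\delta F).\tag{A5}$$

*Step 3: from left-out patients to new patients.* Put $W_k=h_k(Z_k;Z_1,\dots,Z_{k-1})$. This variable is $\mathcal G_{k-1}$-measurable. By exchangeability and (A4),
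$$E\{g(W_k)\mid\mathcal G_k\}=\frac1k\sum_{i=1}^kg\{h_k(Z_i;Z_{-i})\}\ge\frac1k\log(F_k/F_k^\emptyset).$$
Apply (A3) with $k$ running downward, so that the $\mathcal G_k$ increase. With (A5), this gives
$$\sum_k\log TW_k\ge(1-\varepsilon)H\log(\delta F)-a .$$
Now apply (A2) to the variables $TW_k$, with $k$ running upward in the natural filtration. By concavity of $g$,
$$\sum_k\log TW_k\le\sum_kPg(Th_k)+a\le(N-n)Pg(\bar h)+a .$$
So, with probability at least $1-3\delta$,
$$(N-n)Pg(\bar h)\ge(1-\varepsilon)H\log(\delta F)-2a.\tag{A6}$$

*Step 4: the test set.* Let $\Lambda=\sum_{i\in\text{test}}\log\hat h(Z_i)$. Applying (A3) given the training data, with probability at least $1-\delta$,
$$\Lambda\ge(1-\varepsilon)mPg(\bar h)-a.\tag{A7}$$
If $\Lambda_0\le0$ there is nothing to prove. Otherwise
$$\log(\delta F)=(1-\varepsilon)\log(1/p)-\log\{1/(\varepsilon\delta)\}>0 .$$
Then (A6) and $H\ge(N-n)/N$ show that the right side of (A7) is at least $\Lambda_0$. Thus $\Lambda\ge\Lambda_0$ and $Pg(\bar h)>0$. The bound on $\hat p$ follows from (3).

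*Step 5: the remaining claims.* We have $\log\hat h(Z)=U-\Gamma(f)$, where $\Gamma(s)=\log E^*e^{s(A^*-\pi)}$. Here $\Gamma(0)=\Gamma'(0)=0$, and $\Gamma''(s)$ is the variance of the exponentially tilted treatment.

As $s$ moves from 0 to $f$, the tilted treatment probability moves monotonically from $\pi$ to $\pi\hat h(x,1,y)$. Both endpoints lie in $[\kappa\varepsilon,1-\kappa\varepsilon]$. Hence $\Gamma''\ge\kappa\varepsilon/2$ along the way, and $\Gamma(f)\ge\kappa\varepsilon f^2/4\ge\kappa\varepsilon U^2/4$. It follows that
$$\sum_iU_i\ge\Lambda_0+\frac{\kappa\varepsilon}4\sum_iU_i^2\ge\Big(\kappa\varepsilon\Lambda_0\sum_iU_i^2\Big)^{1/2},$$
which gives the bound on $t$. Finally, by (A1),
$$PU\ge P\log\hat h\ge P(1-\hat h^{-\eta})/\eta\ge(1-\varepsilon)Pg(\bar h)>0 .$$
For binary $Y$, we have $V(\hat d)-V(\pi)=PU/(2b)$. ∎

**Proof of Proposition 2**

The law of the data is unchanged if we first draw $M$ labeled records and then enroll them in an independent uniform order $i_1,\dots,i_M$. Let $R_s=\{i_s,\dots,i_M\}$, and let $\langle\cdot\rangle_s$ denote an average over $R_s$. Write $q_s(i)=q_s(i,A_i)$. For the analysis, continue the process to step $n$ whether or not it has stopped.

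*Step 1: total evidence.* We have
$$F=G_n=G_0\prod_{s\le n}\frac{\bar G_s(i_s)}{G_{s-1}}\ \prod_{s\le n}q_s(i_s).$$
By construction $\langle\bar G_s\rangle_s=G_{s-1}$, so the first product has mean 1 given the records. Also $E(G_0)=E_{P^\circ}F\le1$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_lL_l\ge\log(\delta F).\tag{A8}$$

*Step 2: one window.* Condition on the records and fix a window $l$. All sums over $s$ and $s'$ in this step run over that window. Put $y_s=\log Tq_s$ and $Q=\sum_s\langle y_s^2\rangle_s$.

We have $\eta y_s\le1$, and $1-e^{-u}\le u-u^2/3$ for $u\le1$. So (A1) gives $(1-\varepsilon)g(q_s)\le y_s-\eta y_s^2/3$. By (A2), with probability at least $1-\delta/K$,
$$(1-\varepsilon)L_l\le\sum_s\langle y_s\rangle_s-\eta Q/3+a_K.\tag{A9}$$

We now replace each $R_s$ by the set left at the end of the window, whose averages we denote by $\langle\cdot\rangle_*$. For any function $\varphi$ on $R_s$,
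$$\langle\varphi\rangle_{s+1}=\langle\varphi\rangle_s-\frac{\varphi(i_s)-\langle\varphi\rangle_s}{|R_s|-1}.$$
Put $u_s=\sum_{s'\le s}y_{s'}/(|R_s|-1)$, a function determined before $i_s$ is drawn. Then
$$\sum_s\langle y_s\rangle_*=\sum_s\langle y_s\rangle_s-\sum_s\{u_s(i_s)-\langle u_s\rangle_s\}.$$
We have $\eta u_s\le1$, and $e^u\le1+u+u^2$ for $u\le1$. Thus $\langle e^{\eta u_s}\rangle_s\le\exp(\eta\langle u_s\rangle_s+\eta^2\langle u_s^2\rangle_s)$. By Markov's inequality, with probability at least $1-\delta/K$,
$$\sum_s\{u_s(i_s)-\langle u_s\rangle_s\}\le\eta\sum_s\langle u_s^2\rangle_s+a_K .$$
Within the window, $|R_s|-1\ge m_l$ and $|R_{s'}|/|R_s|\le1+r_l/m_l$. Also $r_l/m_l\le\varepsilon\le1/3$. The Cauchy–Schwarz inequality therefore gives
$$\sum_s\langle u_s^2\rangle_s\le(r_l/m_l)^2(1+r_l/m_l)Q\le Q/3 .$$
Together with (A9), this yields $\sum_s\langle y_s\rangle_*\ge(1-\varepsilon)L_l-2a_K$. By Jensen's inequality, the total log of the averaged bet over the remaining $m_l$ patients is at least
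$$\frac{m_l}{r_l}\{(1-\varepsilon)L_l-2a_K\}.$$
This holds for all $K$ windows with probability at least $1-2\delta$. On that event, (3) gives $\hat p\le\alpha$ whenever some window satisfies (4).

*Step 3: some window satisfies (4).* Since $u\le(1+u)\log(1+u)$ for $u\ge0$,
$$\sum_l\frac{r_l}{m_l}\le(1+\varepsilon)\sum_l\log\frac{m_l+r_l}{m_l}=(1+\varepsilon)\log\frac M{M-n}.$$
If (4) fails for every window, then
$$(1-\varepsilon)\sum_lL_l<2Ka_K+(1+\varepsilon)\log\Big(\frac M{M-n}\Big)\log\frac1\alpha .$$
This is incompatible with (5) and (A8). ∎

**Proof of Proposition 3**

*Upper bounds.* For $\rho>2$, take $N=\lceil(1+\varepsilon)n\rceil$ and $m=\lfloor\rho n\rfloor-N$. For small $\varepsilon$, the coefficient $(1-\varepsilon)^3m/N$ has a limit greater than 1. Let $\delta\to0$ slowly. Then $p\le\alpha_n$ implies $\Lambda_0\ge\log(1/\alpha_n)$ for large $n$, and Proposition 1 shows that $\rho$ is sufficient.

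For a prescribed fraction with $\rho\min(\phi,1-\phi)>1$, discard the surplus training patients and argue in the same way.

For $\rho>e/(e-1)$, take $M=\lfloor\rho n\rfloor$ and choose $\varepsilon$ with $(1+\varepsilon)\log\{\rho/(\rho-1)\}<(1-\varepsilon)^2$. The number $K$ stays bounded, so Proposition 2 applies with $\delta\to0$ slowly.

*Two facts about holdout p-values.* Let $\hat p_I$ be (1) computed from a subset $I$ of the test patients. The redrawn treatments are independent, so for any partition of the test set,
$$\hat p\ge\prod_I\hat p_I,\qquad \hat p_I\ge2^{-|I|}.\tag{A10}$$

We also use the following theorem [19]. For every $\zeta>0$ there is an integer $k(\zeta)$ such that, in every dimension, any $k(\zeta)$-wise independent vector of fair signs gives each halfspace a probability within $\zeta$ of its uniform probability.

Given the weights and outcomes, $\{\hat p_I\le\zeta\}$ is a halfspace in $(\xi_i)_{i\in I}$ of uniform probability at most $\zeta$. Its probability is therefore at most $2\zeta$ if these signs are conditionally $k(\zeta)$-wise independent and fair. If this holds for every fixed $k$ with probability tending to 1, then
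$$\log(1/\hat p_I)=O_P(1).\tag{A11}$$

*The competitor (6).* Under $H_0$ and given the covariates, the strata fit independently, each with probability at most $\min(1,2^{D_j-n_j})$. A union bound over the $2^J$ possible sets of fitting strata shows that (6) is valid.

The number of stratum-$j$ patients among the first $xn$ is $c_jx\ell+o_P(\ell)$, uniformly in $x\le\rho$. So, uniformly in the $\sigma_j$,
$$\log_2(1/p)\ge\ell\sum_{j\text{ active}}c_j(1-x_j)-o_P(\ell).\tag{A12}$$

*Any blinded test in (a) or (b).* Draw the $\sigma_j$ independently and uniformly. The blinded records are independent of them, because $Y$ is a fair coin independent of $(X,\xi)$. Let $x=N/n$, which may be random, and fix $\theta>0$. Given the analyst's information at the stopping time, each active $\sigma_j$ is uniform on the solutions of the equations revealed so far.

Consider an active stratum with $x_j\ge\theta$, and fix $k$. Take its vectors $v$ among the first $(x_j-\theta)n$ patients, together with any $k$ of its other vectors. With probability tending to 1, there are $O(\ell^k)$ such families and each has at most $D_j-c_j\theta\ell/2$ members. A family of $D'$ uniform vectors in $\mathbb F_2^{D_j}$ is linearly dependent with probability at most $2^{D'-D_j}$. So all these families are linearly independent with probability tending to 1.

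On that event, if $x\le x_j-\theta$, the test signs in stratum $j$ are conditionally $k$-wise independent and fair. The test signs in inactive strata are fully independent. Apply (A11) to these strata and (A10) to the others. This gives
$$\log_2(1/\hat p)\le\ell\,\frac mn\sum_{j\text{ active}:\ x_j<x+\theta}c_j+o_P(\ell).\tag{A13}$$

In each scenario we show that the coefficient of $\ell$ stays above 1 for the competitor and below 1 for the holdout test. The competitor's power then tends to 1 for every parameter value. The holdout power tends to 0 on average, and hence for some parameter value. Sufficiency is monotone in $\rho$, so it is enough to treat $\rho$ just below the claimed price.

*Scenario (a).* The coefficient in (A12) is $J^{-1}\sum_j\beta/(\rho-x_j)$. It converges to $\beta\log\{\rho/(\rho-1)\}>1$, so it exceeds 1 for a large fixed $J$.

Let $j$ be the last index with $x_j<x+\theta$. Since $m/n\le\rho-x$, the coefficient in (A13) is at most
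$$\beta\,\frac{\rho-x}{\rho-x_j}\le\beta\Big(1+\frac\theta{\rho-1}\Big).$$
This is below 1 for small $\theta$. So the price is at least $e/(e-1)$.

*Scenario (b).* The coefficient in (A12) is $1+\theta$ or 2. If $N\le(1-2\theta)n$, make stratum 2 active, so that the sum in (A13) is empty. If $m\le(1-2\theta)n$, make stratum 1 active, so that the coefficient is at most $(1-2\theta)(1+\theta)<1$.

Every fixed split with $\min(N,m)\le(1-2\theta)n$ therefore fails. Taking $\theta$ small gives the lower bounds 2 and $1/\min(\phi,1-\phi)$, for blinded and hence also for sealed tests.

*Scenario (c).* Let $1<\rho<2$ and $\theta=(2-\rho)/4$. The competitor is valid because its predicted signs depend only on covariates. The $\ell/\theta+o_P(\ell)$ equations from stratum 2 determine $\sigma$ with probability tending to 1. So $\log_2(1/p)=(1+\theta)\ell+o_P(\ell)$.

Draw $\sigma$ uniformly. Up to $o_P(\ell)$, the first $(1-2\theta)n$ patients supply
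$$(1-2\theta)(1+\theta+1/\theta)\ell=\{(1-\theta)/\theta-\theta-2\theta^2\}\ell$$
equations. This falls short of $D$ by a fixed multiple of $\ell$.

Suppose that a sealed test stops with $N\le(1-2\theta)n$. Its weights in stratum 1 depend only on the training records and on those test patients' own blinded records. Condition on these and on the strata of the test patients. The linear independence argument above gives (A11) for stratum 1. The signs in the other strata are independent and fair given all blinded records and the training data, so (A11) holds for them too. Hence $\log(1/\hat p)=O_P(1)$.

If instead $N>(1-2\theta)n$, then $m\le(1-2\theta)n$. Applying (A10) to stratum 1 and (A11) to the others gives
$$\log_2(1/\hat p)\le(1-2\theta)(1+\theta)\ell+o_P(\ell).$$
In both cases the coefficient is below 1, so the price is at least 2. ∎

**Proof of Corollary 1**

Run the given test on $k$ disjoint blocks of $n$ patients, and let $\bar\varphi$ be the fraction that reject. By Hoeffding's inequality, $p=\exp\{-2k(\bar\varphi-\alpha_0)_+^2\}$ is a valid p-value. By the same inequality, at every law in $\mathcal P$ we have $\log(1/p)\ge k\gamma^2/2$ with probability at least $1-e^{-k\gamma^2/2}$.

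Apply Proposition 1 to this competitor on $kn$ patients, with $N=m=2kn$ and $\varepsilon=1/2$. On the event above,
$$\Lambda_0\ge k\gamma^2/16-\log(2/\delta)-40\log(1/\kappa)\log(1/\delta).$$
Taking $k$ of the stated order makes this at least $\log(1/\alpha)$ and makes $e^{-k\gamma^2/2}\le\delta$. For the last claim, $\Lambda_0\ge2z^2/\kappa$ implies $t\ge z$. ∎

**Proof of Corollary 2**

Condition on $\hat\pi$ and the training data. For each blinded record, $a\mapsto\hat\pi(a\mid x)\hat h(x,a,y)$ is a probability mass function. Under $H_0$ with true parameter $\vartheta_0$, the product
$$\prod_i\frac{\hat\pi(A_i\mid X_i)\hat h(Z_i)}{\pi_{\vartheta_0}(A_i\mid X_i)}$$
therefore has mean 1. It is at least $e^{-\Delta}\prod_i\hat h(Z_i)$, so Markov's inequality gives validity.

Steps 1–4 of the proof of Proposition 1 do not use that $\pi$ is the true propensity score. They need only its bounds and $E_{P^\circ}F\le1$. Given $\hat\pi$, both hold with $\hat\pi$ in place of $\pi$, because the competitor is valid for every $\vartheta$. Hence, with probability at least $1-4\delta$, either $\Lambda_0\le0$ or $\Lambda\ge\Lambda_0$. Since $\Delta\ge0$, each case gives $\log(1/\tilde p)\ge\Lambda_0-\Delta$. ∎
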